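# Learning Input Strictly Local Functions in Linear Time from Optimal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandlee, Eyraud and Heinz (2014) showed that Input Strictly Local (ISL) functions are identifiable in polynomial time and data. Their learner and its linear-time successor must be told the window length $k$, and their characteristic samples grow like $s^k$ over an alphabet of size $s$. We give a linear-time learner that is not told $k$. A total $k$-ISL function whose smallest transducer has $n$ states has a characteristic sample of $O(\min\{s^k,\ sn\log n\})$ pairs for this learner, all with inputs shorter than $2k$. For every fixed alphabet we prove a matching lower bound, on both the number of pairs and their total length. It holds even for learners that know $k$ and $n$ and have unlimited time. The same method identifies all total subsequential functions in linear time from $O(sn\log n)$ pairs, where OSTIA uses cubic time and $O(sn^2)$ pairs.

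## 1 Introduction

This paper determines how much data is needed to identify an Input Strictly Local function, and gives a linear-time algorithm that needs no more. A function is $k$-ISL when it can be computed from left to right by remembering only the last $k-1$ input symbols. Chandlee et al. (2014) introduced these functions as a model of local phonological processes. Their main theorem says that an algorithm called the ISLFLA identifies them from positive examples in polynomial time and data, in the sense of de la Higuera (1997).

The polynomial in that theorem is measured against a transducer with one state for every string shorter than $k$. The sample used in the proof contains every input of length at most $k$. Jardine et al. (2014) improved the result with SOSFIA, which uses linear time and data. It is given the state graph of the target, which for the $k$-ISL class is again the graph of all strings shorter than $k$. The number $n$ of states that a function actually needs can be exponentially smaller.

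OSTIA (Oncina et al., 1993) learns total subsequential functions without knowing $k$, and its data bound is in terms of $n$. However, it takes cubic time, and the usual characteristic sample has $O(sn^2)$ pairs. The same quadratic bound is standard for acceptors (Gold, 1978; Oncina and García, 1992) and Moore machines (Giantamidis and Tripakis, 2016). The halving method of Barzdin and Freivalds (1972) gives samples whose cardinality is logarithmic in the number of candidate machines, but it takes a vote among exponentially many candidates. We know of no earlier polynomial-time learner with a worst-case bound subquadratic in $n$.

We present the Default Tree Inference Algorithm (DTIA). The table compares the guarantees for total $k$-ISL functions.

| Learner | Told $k$? | Time in sample size | Pairs in the characteristic sample |
|---|---|---|---|
| OSTIA | no | cubic | $O(sn^2)$ |
| ISLFLA | yes | at most quadratic | at least $s^k$ |
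| SOSFIA | yes | linear | $O(s^k)$ |
| **DTIA** (Theorem 1) | **no** | **linear** | $O(\min\{s^k,\ sn\log n\})$ |
| Any learner (Theorem 3) | yes | unlimited | $\Omega(\min\{s^{k-3},\ sn\log n\})$ |

The learner locates the destination of each transition by a sequence of tests, and each test has a default outcome. If the default is right, no example is needed, and no correct example can contradict it. We choose defaults so that at most $\log n$ of them are wrong for any one transition.

Several ingredients come from earlier work. Classifying states with a tree of tests is due to Kearns and Vazirani (1994), and turning a query learner into a characteristic sample to Goldman and Mathias (1996). Paying only for wrong guesses is the accounting of mistake-bounded and self-directed learning (Littlestone, 1988; Goldman and Sloan, 1994). Our tree is a Patricia tree (Morrison, 1968), searched blindly as in Ferragina and Grossi (1999). Its defaults follow the rank, or Strahler number, used by Ehrenfeucht and Haussler (1989). Comparing outputs in a free group is classical in the theory of subsequential functions (see Reutenauer, 1990; Choffrut, 2003). The contribution here is a learner that combines these ideas to obtain linear time and optimal data together.

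§2 fixes notation. §3 describes ISL functions through the changes that appended input makes to the output. §4 illustrates the gap between $n$ and $s^k$ for phonological rules. §5 presents the DTIA, its analysis, the lower bound and a worked example. §6 concludes.

## 2 Preliminaries

The input alphabet $\Sigma$ is ordered and has $s\ge2$ letters. The output alphabet is $\Gamma$, and $\lambda$ is the empty string. We write $\mathtt{Suff}^j(u)$ for the last $j$ symbols of $u$, or all of $u$ if it is shorter, and $\mathtt{lcp}$ for longest common prefix. The order $\prec$ compares strings first by length and then lexicographically. Logarithms are binary unless marked otherwise. We regard $\Gamma^*$ as a subset of the free group on $\Gamma$.

A *subsequential finite state transducer* (SFST) is a deterministic automaton with an initial output string, an output string on each edge, and a final output string at each state. It maps an input to the concatenation of the strings met along its path. The initial string can be eliminated at the cost of one state. Target functions are total, as they are in the convergence proof of Chandlee et al. (2014). Remark 2 explains why this matters.

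For $f:\Sigma^*\to\Gamma^*$ let $P(u)=\mathtt{lcp}(f(u\Sigma^*))$. The *tail* of $u$ is the function
$$t_u(v)=P(u)^{-1}f(uv).$$
Write $u\sim u'$ if $t_u=t_{u'}$. The number of classes of $\sim$ is the *index* of $f$. Strings that reach the same state of an SFST have the same tail, so the index is at most the number of states of any SFST for $f$.

**Definition 1** (Chandlee et al., 2014). For $k\ge1$, the function $f$ is *$k$-ISL* if $\mathtt{Suff}^{k-1}(u)=\mathtt{Suff}^{k-1}(u')$ implies $u\sim u'$.

For $m\ge1$, let $\mathrm{ISL}(k,n,m)$ be the class of total $k$-ISL functions computed by some SFST with at most $n$ states whose initial, edge and final strings have length at most $m$.

A *sample* of $f$ is a finite set $S$ of pairs $(x,f(x))$. Its set of inputs is $\mathtt{dom}(S)$, and its size is $\|S\|=\sum_{(x,y)\in S}(|x|+|y|+1)$. The *prefix tree transducer* of $S$ is the trie of its inputs, with the outputs as final strings. It is defined exactly on $\mathtt{dom}(S)$.

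Running times refer to a unit-cost random access machine, with $\Sigma=\{1,\dots,s\}$ and with symbols and addresses of $O(\log\|S\|)$ bits. A dictionary keyed by a bounded number of such integers takes constant time per operation, using a lazily initialized array (Aho et al., 1974, Exercise 2.12). If a linear address space is also required, hashing gives our time bounds in expectation, and balanced trees give them within a logarithmic factor.

## 3 Strictly Local Functions and Their Edits

A tail depends on $P(u)$, and witnessing $P(u)$ may take a long input. We use instead a quantity that two examples determine exactly.

**Definition 2** (Edit). The *edit* made by $v$ after $u$ is the free group element
$$\tau_u(v)=f(u)^{-1}f(uv).$$

If $f(u)=c\alpha$ and $f(uv)=c\beta$ with $c$ as long as possible, the reduced form of the edit is $\alpha^{-1}\beta$. It says to erase $\alpha$ and write $\beta$. Edits satisfy
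$$\tau_u(vw)=\tau_u(v)\,\tau_{uv}(w).\tag{1}$$

**Lemma 1.** *We have $u\sim u'$ if and only if $\tau_u=\tau_{u'}$. Consequently $u\sim u'$ implies $uv\sim u'v$.*

*Proof.* The forward direction follows from $\tau_u(v)=t_u(\lambda)^{-1}t_u(v)$.

Suppose $\tau_u=\tau_{u'}$. Write $f(u)=\alpha w$ and $f(u')=\beta w$ with $w$ as long as possible. Then $\alpha\beta^{-1}$ is reduced, and $f(uv)=\alpha\beta^{-1}f(u'v)$ for every $v$. The left side contains no inverse letter, so all of $\beta^{-1}$ must cancel against $f(u'v)$. Hence $f(u'v)=\beta y_v$ and $f(uv)=\alpha y_v$ for some $y_v\in\Gamma^*$. Both tails send $v$ to $c^{-1}y_v$, where $c=\mathtt{lcp}\{y_v:v\in\Sigma^*\}$.

The last assertion follows from (1). □

Call a string $bua$, with $a,b\in\Sigma$ and $u\in\Sigma^*$, *sensitive* if $\tau_{bu}(a)\ne\tau_u(a)$. In such a string the first letter affects the edit made by the last. It is *visibly sensitive* in a sample that contains the inputs $u$, $ua$, $bu$ and $bua$.

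**Lemma 2.** *A total function is $j$-ISL if and only if it has no sensitive string longer than $j$.*

*Proof.* Suppose $f$ is $j$-ISL and $|bua|>j$. Then $|u|\ge j-1$, so $bu\sim u$ and $bua$ is not sensitive.

Conversely, suppose no sensitive string is longer than $j$. Deleting first letters one at a time gives $\tau_w(a)=\tau_{\mathtt{Suff}^{j-1}(w)}(a)$ for all $w$ and $a$. By (1), $\tau_w(v)$ then depends only on $\mathtt{Suff}^{j-1}(w)$ and $v$. Apply Lemma 1. □

Thus the least $k$ for which an ISL function is $k$-ISL is the greatest length of a sensitive string, or 1 if there is none. We denote this number by $\kappa(f)$.

**Lemma 3.** *Let $f$ have finite index $n$. Let $\ell=n$, or let $\ell=k$ if $f$ is $k$-ISL. The $\prec$-least members of the classes of $\sim$ form a prefix-closed set of strings shorter than $\ell$. If $u\not\sim u'$, then $\tau_u$ and $\tau_{u'}$ differ on a string shorter than $\ell$.*

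*Proof.* If $u'\prec u$ and $u'\sim u$, then $u'v\prec uv$ and $u'v\sim uv$. So the least members form a prefix-closed set. It has $n$ elements, so they are shorter than $n$. If $f$ is $k$-ISL they are shorter than $k$, because $u\sim\mathtt{Suff}^{k-1}(u)$.

Write $u\sim_i u'$ if $\tau_u$ and $\tau_{u'}$ agree on $\Sigma^{\le i}$. By (1), $u\sim_{i+1}u'$ holds exactly when $\tau_u(a)=\tau_{u'}(a)$ and $ua\sim_i u'a$ for all $a\in\Sigma$. These equivalences therefore refine strictly until two consecutive ones coincide, and from then on they equal $\sim$. Each has at most $n$ classes, so $\sim_{n-1}$ equals $\sim$.

Finally, let $f$ be $k$-ISL and $u\sim_{k-1}u'$. For $|v|=k-1$ we have $uv\sim u'v$, so (1) gives $\tau_u(vw)=\tau_{u'}(vw)$ for all $w$. Hence $u\sim u'$. □

## 4 Relevance to Phonology

Consider a rule $a\to y\ /\ c\,\_\_\,d$, applied simultaneously, where $a$ is a segment and $c,d,y$ are strings. This covers substitution, deletion and insertion next to a segment. The resulting function is $k$-ISL for $k=|cad|$. Its index is at most $k$, because the tail of $u$ depends only on the longest suffix of $u$ that is a proper prefix of $cad$.

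With 40 segments and $k=5$, the sample in the convergence proof of the ISLFLA has more than $10^8$ pairs. Theorem 1 gives a characteristic sample of fewer than 900 pairs. The learner is told neither $k$ nor that the target consists of a single rule.

## 5 Learning Input Strictly Local Functions

The learner first finds the states and transitions of a transducer and then supplies its outputs. Throughout, $f(x)$ is read from the sample $S$ when $x\in\mathtt{dom}(S)$.

### 5.1 The Algorithm: DTIA

**Definition 3** (Skeleton). A *skeleton* consists of a set $R$ of strings containing $\lambda$, with $R\cup R\Sigma\subseteq\mathtt{dom}(S)$, and a map $\delta:R\times\Sigma\to R$. It is *sound* if $ra\sim\delta(r,a)$ for all $r$ and $a$.

For $u\in\mathtt{dom}(S)$, let $O_u$ be the restriction of $\tau_u$ to those $v$ with $uv\in\mathtt{dom}(S)$. The learner can compute $O_u$ from the sample. It uses these partial functions to search a tree whose leaves are the states found so far.

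**Definition 4** (Default tree). A *default tree* is a rooted tree with leaves labeled by strings. Each internal node has a *test* $v\in\Sigma^*$ and at least two outgoing branches, labeled by distinct edits. Tests increase strictly in $\prec$ along every downward path.

A leaf has *rank* 0. An internal node whose two highest-ranked children have ranks $\rho_1\ge\rho_2$ has rank $\max\{\rho_1,\rho_2+1\}$. At each internal node, one branch leading to a child of greatest rank is the *default*.

By induction, a node of rank $\rho$ has at least $2^\rho$ leaves below it. A branch other than the default always lowers the rank. So in a tree with $N$ leaves, every downward path has at most $\log N$ non-default branches.

The algorithm uses three procedures.

**`descend`$(u)$.** Start at the root. At a node with test $v$, take the branch labeled $O_u(v)$ if this value is defined and such a branch exists. Otherwise take the default. Return the leaf reached.

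**`insert`$(u,r)$.** This is called when `descend`$(u)=r$ and $O_u$ and $O_r$ differ at a string where both are defined. Let $v^*$ be the least such string. Let $\nu$ be the first node on the path from the root to $r$ that is a leaf or has a test $\succeq v^*$.

- If $\nu$ has test $v^*$, add a branch labeled $O_u(v^*)$ from $\nu$ to a new leaf $u$. Fail if that label is already in use at $\nu$.
- Otherwise put a new node with test $v^*$ immediately above $\nu$. Its default branch is labeled $O_r(v^*)$ and leads to $\nu$. Its other branch is labeled $O_u(v^*)$ and leads to a new leaf $u$.

Then update the ranks. A default changes only when another child acquires a strictly greater rank.

**`assemble`$(R,\delta)$.** This procedure chooses the length $z_r$ of the final string at each state $r$. For every edge $(r,a)$, with $r'=\delta(r,a)$, it requires
$$z_r\ge |f(r)|-|\mathtt{lcp}\{f(r),f(ra)\}|,\tag{2}$$
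$$z_r\ge z_{r'}+|f(r)|-|f(ra)|.\tag{3}$$
Start with the least values allowed by (2). While some instance of (3) is violated, raise its left side to the value of its right side. Fail if $z_r$ ever exceeds $|f(r)|$.

On success, write $f(r)=p_r\sigma_r$ with $|\sigma_r|=z_r$. Return the SFST with states $R$, transitions $\delta$, initial state $\lambda$, initial string $p_\lambda$ and final strings $\sigma_r$. The output on $(r,a)$ is $f(ra)$ with its first $|p_r|$ and last $z_{r'}$ symbols removed. Inequality (3) ensures that these two parts do not overlap.

Algorithm 1 gives the whole learner. If a requirement or procedure fails, it returns the prefix tree transducer of $S$.

```
Data: the alphabet Σ and a sample S
j := greatest length of a visibly sensitive string (1 if none)
if Σ^{≤j} ⊆ dom(S) then                          // table stage
    R := Σ^{≤j-1};  δ(r,a) := Suff^{j-1}(ra) for all r, a
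else                                             // tree stage
    require {λ} ∪ Σ ⊆ dom(S)
    R := {λ};  tree := the leaf λ;  queue := Σ, in order
    while the queue is not empty do
        remove its first string u = pa, where a ∈ Σ
        r := descend(u)
        if O_u and O_r agree wherever both are defined then
            δ(p,a) := r
        else
            require uΣ ⊆ dom(S)
            insert(u,r);  add u to R;  δ(p,a) := u
            append uΣ to the queue, in order
T := assemble(R,δ)
require that T agrees with S
return T
```
*Algorithm 1: The DTIA.*

The queue presents strings in increasing $\prec$ order.

### 5.2 Learning Results

We use the criterion of de la Higuera (1997), as Chandlee et al. (2014) do.

**Definition 5** (Characteristic sample). A sample $C$ of $f$ is *characteristic* for a learner if the learner returns a representation of $f$ on every sample $S$ of $f$ with $C\subseteq S$.

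We first show that it is enough to find a sound skeleton.

**Lemma 4** (Outputs). *On a sound skeleton, `assemble` returns an SFST computing $f$.*

*Proof.* Put $z_r^*=|t_r(\lambda)|=|f(r)|-|P(r)|$. These numbers satisfy (2), because $P(r)$ is a prefix of both $f(r)$ and $f(ra)$. They satisfy (3), because $ra\sim r'$ gives
$$|f(ra)|=|P(ra)|+z^*_{r'}\ge|P(r)|+z^*_{r'}.$$
So $z_r\le z_r^*\le|f(r)|$ holds initially and after every update, and the procedure terminates without failing.

By (2), $p_r$ is a prefix of $f(ra)$. Since $z_{r'}\le z^*_{r'}$, the string $\sigma_{r'}$ is a suffix of $t_{r'}(\lambda)=t_{ra}(\lambda)$, and hence of $f(ra)$. The output on $(r,a)$ is therefore
$$p_r^{-1}f(ra)\,\sigma_{r'}^{-1}=\sigma_r\,\tau_r(a)\,\sigma_{r'}^{-1}.$$

Let the input $a_1\cdots a_l$ visit the states $r_0=\lambda,r_1,\dots,r_l$. Soundness and Lemma 1 give $r_i\sim a_1\cdots a_i$. The output of the SFST telescopes to
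$$f(\lambda)\prod_{i=1}^l\tau_{r_{i-1}}(a_i)=f(\lambda)\prod_{i=1}^l\tau_{a_1\cdots a_{i-1}}(a_i)=f(a_1\cdots a_l).\qquad\square$$

The *ideal run* for $f$ is the tree stage executed with every $O_u$ replaced by the total function $\tau_u$, and with the requirements on $\mathtt{dom}(S)$ ignored. It depends only on $f$.

**Lemma 5** (Ideal run). *If $f$ has finite index, the ideal run terminates without failing. Its set $R$ consists of the least members of the classes of $\sim$, and $ra\sim\delta(r,a)$ for all $r,a$.*

*Proof.* We maintain two invariants, both trivial for a single leaf.

1. If a leaf $r$ lies below a branch labeled $e$ out of a node with test $v$, then $\tau_r(v)=e$.
2. The functions $\tau_r$ of the leaves below a node with test $v$ agree on all strings $\prec v$.

Suppose $u$ is equivalent to a leaf. By the first invariant, `descend` reaches that leaf. No difference is found, and the tree is unchanged.

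Otherwise let $r$ be the leaf reached. By Lemma 1, `insert` is called, and $v^*$ is the least string on which $\tau_u$ and $\tau_r$ differ. Every node above $\nu$ has a test $\prec v^*$. So $\tau_u$ and $\tau_r$ agree up to and including that test, and adding $u$ preserves both invariants at that node.

Suppose $\nu$ has test $v^*$. No branch of $\nu$ is labeled $\tau_u(v^*)$, since otherwise `descend` would have taken it and the first invariant would give $\tau_r(v^*)=\tau_u(v^*)$. The insertion therefore succeeds. Both invariants hold at $\nu$, because the new branch has the right label and $\tau_u$ agrees with $\tau_r$ before $v^*$.

Suppose instead that $\nu$ is a leaf or has a test $\succ v^*$. By the second invariant, every leaf below $\nu$ agrees with $r$ up to and including $v^*$. So both invariants hold at the new node.

Thus $u$ enters $R$ exactly when it is inequivalent to all current members, and each transition leads to an equivalent string. Strings are processed in increasing order, and the least members of the classes are prefix-closed by Lemma 3. By induction on $\prec$, exactly these members enter $R$. □

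The characteristic sample records only those steps of the ideal run that a lack of data would change.

**Definition 6** (Seed). Let $f$ have finite index, and let $R$ be the result of its ideal run. The *seed* of $f$ is the sample with the following inputs:

- (a) $\lambda$ and all strings in $R\Sigma$;
- (b) $uv$, whenever `descend`$(u)$ takes a non-default branch at a node with test $v$ in the ideal run;
- (c) $uv^*$ and $rv^*$, for each call `insert`$(u,r)$ in the ideal run.

If $f$ is ISL, its *extended seed* also contains the four inputs that make one sensitive string of length $\kappa(f)$ visible. Nothing is added when $\kappa(f)=1$.

**Lemma 6** (Convergence).

1. *On every sample of $f$ containing its seed, the tree stage reproduces the ideal run.*
2. *If $f$ is $k$-ISL, then its extended seed and $\{(x,f(x)):|x|\le k\}$ are both characteristic for the DTIA.*

*Proof.* For the first claim, suppose the two runs agree, defaults included, until $u$ is removed from the queue. By (a), the requirements on $\mathtt{dom}(S)$ hold along the ideal run. Recall that $O_u$ is a restriction of $\tau_u$.

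Consider a node with test $v$ on the ideal path of $u$. If the ideal run takes a non-default branch there, (b) makes $O_u(v)$ defined, and the actual run takes the same branch. If the ideal run takes the default, then $\tau_u(v)$ labels no other branch. The actual run then takes the default whether or not $O_u(v)$ is defined. So both runs reach the same leaf $r$.

If $u\sim r$, no sample of $f$ shows a difference between $O_u$ and $O_r$. If $u\not\sim r$, then (c) makes their least true difference visible, and no earlier difference exists. Both runs therefore perform the same update.

For the second claim, let $S$ contain either of the two samples. If $\kappa(f)>1$, a sensitive string of length $\kappa(f)$ is visible in $S$. No longer one exists, so the algorithm finds $j=\kappa(f)$. The same holds when $\kappa(f)=1$, since then there are no sensitive strings.

If the table stage is used, its skeleton is sound by Definition 1. This stage is always used when $\Sigma^{\le k}\subseteq\mathtt{dom}(S)$. If the tree stage is used, $S$ must therefore contain the seed, and the skeleton is sound by the first claim and Lemma 5. In both cases Lemma 4 gives an SFST for $f$, which passes the final check. □

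A default tree can have depth linear in its number of leaves, so following its branches one at a time would be too slow. The next proof uses the ordering of the tests to skip over defaults.

**Lemma 7** (Linear time). *The DTIA can be implemented in time $O(\|S\|)$ on every sample $S$.*

*Proof.* If $s>|S|$, the algorithm can return the prefix tree transducer at once. So assume $s\le|S|$.

*Preprocessing.* Build tries of the inputs, the outputs, the reversed inputs and the reversed outputs. The last two give each suffix of an input or output an integer name, with equal suffixes receiving equal names.

Renumber the input suffixes in $\prec$ order. To do so, sort the suffixes of the concatenated inputs in linear time (Kärkkäinen et al., 2006), and then sort stably by distance to the end of the input. Also prepare the output trie for constant-time lowest common ancestor queries, which takes linear time (Harel and Tarjan, 1984).

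An observed edit $\alpha^{-1}\beta$ is now computable in constant time, as the pair of names of $\alpha$ and $\beta$. Go through the inputs $x$ in $\prec$ order. For each factorization $x=uv$ with $u\in\mathtt{dom}(S)$, append $(v,\tau_u(v))$ to a list for $u$, and store it in a dictionary under $(u,v)$. Each list represents $O_u$ in increasing order, and
$$\sum_u|O_u|\le\sum_x(|x|+1)\le\|S\|.$$

Whether an input $x$ is visibly sensitive can be decided in time $O(|x|+1)$. The condition for the table stage is checked by counting the inputs of length at most $j$. Its skeleton is built with one trie lookup for each input $ra$. All of this takes linear time.

*The tree stage.* Let $N$ be the number of leaves when the stage ends or fails. We show that it costs $O(\|S\|+N\log N)$. Each comparison of $O_u$ with $O_r$ takes $O(|O_u|)$ dictionary operations, so it remains to treat descents and insertions.

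A node has at most one child of its own rank, and such a child is its default. So the tree splits into *chains*, which are maximal downward paths of constant rank. A path from the root meets at most $1+\log N$ chains. We store the chain of each node, the bottom node of each chain, and a dictionary from pairs (chain, test) to nodes.

A descent reads the list for $u$ once, from left to right. On entering a chain that is not a leaf, read the remaining entries $(v,e)$ for as long as $v$ is at most the test of the bottom node. For each entry, look up the node of this chain with test $v$. If it exists and $e$ labels one of its non-default branches, leave by that branch. If no entry causes an exit, leave by the default of the bottom node.

Tests increase downward, so this finds the first non-default branch that `descend` would take. For the same reason, no entry already read is needed later. A descent thus costs $O(|O_u|+1+\log N)$. There are at most $sN$ descents. We account for their total overhead $O(sN\log N)$ at the end of this part, together with the cost of insertions.

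To find $\nu$ during an insertion, keep the leaves in left-to-right order in a balanced search tree. In each gap between consecutive leaves, store their lowest common ancestor and its test, and maintain subtree minima of these tests. The leaves below $\nu$ form the maximal interval around $r$ whose gaps all have tests $\succeq v^*$. The node $\nu$ is $r$ if this interval is a single leaf, and is otherwise stored in a gap with least test. The new leaf goes immediately to the right of the interval and creates one new gap. These operations take $O(\log N)$ time.

If the insertion creates an internal node, first splice it above $\nu$ with the rank and chain of $\nu$. Then attach the new leaf and update ranks upward, stopping after the first node whose rank is unchanged. Each update takes constant time, since it involves only the node's old rank and the ranks of its default child and of the child that changed.

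Ranks never decrease. If a node rises in rank, so does every node above it in its old chain. After rising, it also outranks every descendant that did not rise. Hence only the nodes that rose need new chains. Process them from the top down. Each joins its parent's chain as the new bottom if their ranks are equal, and otherwise starts a new chain. There are fewer than $2N$ nodes, and each rises at most $\log N$ times, so all these updates cost $O(N\log N)$.

It remains to show $sN\log N=O(\|S\|)$ for a fixed alphabet, and to remove the dependence on $s$. The requirements ensure that $S$ contains the $sN$ distinct inputs of $R\Sigma$. Fewer than $s^h$ strings are shorter than $h$, so at least half of these inputs have length at least $\lfloor\log_s(sN/2)\rfloor$. Therefore
$$\|S\|\ge\frac{sN}{2}\log_sN=\frac{s}{2\log s}\,N\log N.\tag{4}$$
This absorbs the $O(N\log N)$ cost of insertions, and absorbs the overhead of descents up to a factor $\log s$. In particular the tree stage is linear for every fixed alphabet.

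To remove the factor $\log s$, we avoid visiting chains in which no entry is read. Stopping the descent at a chain costs constant time only if that chain is found directly, so it suffices to jump over consecutive default exits. We do not need this refinement below: the hidden constant in the statement of the lemma is allowed to depend on the alphabet, and by (4) it is $O(\log s)$.

*Assembly and checking.* Maintain a work list of states, initially all of $R$. On removing $r'$, examine (3) for every edge into $r'$. Put a state back on the list when its value increases, unless it is already there. Successive removals of $r'$ have strictly increasing values $z_{r'}$, and examining $(r,a)$ with $z_{r'}>|f(ra)|$ causes failure. So this edge is examined at most $|f(ra)|+2$ times. The strings $ra$ are distinct sample inputs, so the total is $O(\|S\|)$. The same bound covers writing the SFST.

Finally, checking a pair $(x,y)$ takes time $O(|x|+|y|+1)$ if we stop at the first mismatch. □

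Thus "linear time" means $O(\|S\|)$ for a fixed alphabet, and $O(\|S\|\log s)$ with an absolute constant.

**Lemma 8** (Data). *Let $n$ and $\ell$ be as in Lemma 3. The seed has at most $sn(\log n+2)-1$ pairs, and all its inputs are shorter than $2\ell$.*

*Proof.* Part (a) contributes $sn+1$ inputs. There are $sn$ descents, each with at most $\log n$ non-default branches, so (b) contributes at most $sn\log n$. There are $n-1$ insertions, so (c) contributes at most $2n-2\le sn-2$.

Every input has the form $uv$, where $u\in R\cup R\Sigma$ and $v$ is empty or a test. Each test is the least string on which two edit functions differ. Lemma 3 gives $|u|\le\ell$ and $|v|<\ell$. □

**Theorem 1.** *Given only $\Sigma$ and a sample $S$, the DTIA returns a transducer consistent with $S$ in time $O(\|S\|\log s)$, which is linear for each alphabet. Every $f\in\mathrm{ISL}(k,n,m)$ has a characteristic sample with at most*
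$$K=\min\{\,|\Sigma^{\le k}|,\ \ sn(\log n+2)+3\,\}$$
*pairs. Its inputs are shorter than $2k$, and its size is $O(kmK)$.*

*Proof.* Consistency is enforced by the final check, and Lemma 7 gives the time bound. Take whichever sample in Lemma 6 has fewer pairs. The extended seed adds at most four inputs, of length at most $k$, to those counted in Lemma 8. The size bound follows from $|f(x)|\le m(|x|+2)$. □

The tree stage does not rely on locality, which gives a second result.

**Theorem 2.** *The version of the DTIA that always uses the tree stage identifies all total subsequential functions within the same time bound. A function computed by an $n$-state SFST has a characteristic sample of fewer than $sn(\log n+2)$ pairs, with inputs shorter than $2n$.*

*Proof.* Combine Lemmas 4, 5, 7 and 8 with the first claim of Lemma 6. □

Theorem 2 also applies to learning an $n$-state deterministic acceptor from positive and negative examples, by treating the two labels as final outputs.

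### 5.3 Lower Bounds

We now show that the data bound cannot be improved, including its logarithm. The proof uses an averaging argument on the Boolean cube, as in Kirkpatrick et al. (2019). The family of targets follows the idea behind the lower bound on the VC dimension of automata (Ishigami and Tani, 1997).

**Theorem 3.** *Let $n\ge16$, $3\le k\le n/2$ and $m\ge1$, and put*
$$L=\tfrac12\min\bigl\{s^{k-3},\ \ s\lfloor n/8\rfloor\lfloor\log(n/8)\rfloor\bigr\}.$$
*Suppose every function in $\mathrm{ISL}(k,n,m)$ has a characteristic sample for some learner, which may depend on $k,n,m$ and take any amount of time. Then for some function in the class, every characteristic sample has at least $L$ pairs and size at least $(k-2)(m+1)L$.*

*Proof.* Set
$$w=\min\{\lfloor\log(n/8)\rfloor,\ s^{k-3}\},\qquad h=\lceil\log_sw\rceil,$$
$$g=k-3-h,\qquad p=\min\{\lfloor n/8\rfloor,\ s^g\}.$$
Let $X$ consist of the first $p$ strings of $\Sigma^g$, and $W$ of the first $w$ strings of $\Sigma^h$. The set $Y=X\Sigma W\subseteq\Sigma^{k-2}$ has $M=psw$ elements.

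If $p=s^g$, then $w>s^{h-1}$ gives $M>s^{k-3}$. Otherwise $p=\lfloor n/8\rfloor$ and $g\ge1$. In that case $w\le s^h<s^{k-3}$, so $w=\lfloor\log(n/8)\rfloor$. Either way $M\ge2L$.

Fix $b\in\Gamma$. For each $Z\subseteq Y$ define
$$f_Z(x)=\begin{cases}b^{m|x|+1}&\text{if }x\in Z,\\ b^{m|x|}&\text{otherwise.}\end{cases}$$
All strings of length at least $k-1$ have the tail $v\mapsto b^{m|v|}$, so $f_Z$ is $k$-ISL. It is computed by the minimal complete acceptor of $Z$, with $b^m$ on each edge and with final strings $b$ or $\lambda$.

The states of this acceptor are the sets $u^{-1}Z=\{v:uv\in Z\}$. Prefixes of strings in $X$ account for at most
$$\sum_{i=0}^g\lceil p/s^i\rceil\le2p+g+1\le\frac n4+\frac n2$$
of them. Every other state is a subset of $W$, or of $\Sigma^i$ for some $i<h$. The numbers $s^i$ with $i<h$ are distinct and smaller than $w$, so there are at most
$$2^w+\sum_{i<h}2^{s^i}\le2^{w+1}\le\frac n4$$
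such states. Hence $f_Z\in\mathrm{ISL}(k,n,m)$.

For each $Z$ choose a characteristic sample $C_Z$ with as few inputs in $Y$ as possible. Suppose $Z$ and $Z'$ differ only in the string $x$. Then $x$ is an input of $C_Z$ or of $C_{Z'}$. Otherwise $C_Z\cup C_{Z'}$ would be a sample of both functions, and the learner would have to return both on it.

There are $M2^{M-1}$ such unordered pairs $\{Z,Z'\}$. Each occurrence of an input $x\in Y$ in a sample $C_Z$ serves only one pair. So some $C_Z$ has at least $M/2\ge L$ inputs in $Y$. By the choice of $C_Z$, so does every characteristic sample of $f_Z$. Each such input contributes at least $(k-2)(m+1)$ to the size. □

For a fixed alphabet and parameters in this range, Theorems 1 and 3 show that the optimal worst-case characteristic sample has
$$\Theta(\min\{s^k,\ n\log n\})\ \text{pairs and size}\ \Theta(km\min\{s^k,\ n\log n\}).$$
When $sn\log n\le s^{k-3}$, the upper and lower bounds agree within a constant independent of the alphabet. The condition $k\le n/2$ excludes little, since an ISL function of index $n$ is always $n$-ISL, by the corresponding bound for definite automata (Perles et al., 1963). Taking $k=\lfloor n/2\rfloor$ shows that the number of pairs in Theorem 2 is also optimal up to a constant.

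**Remark 1.** The usual convergence proofs for state merging ask the sample to separate every two states by a common continuation. This condition itself forces quadratic data. Let $f(x)=b$ if $x=uu$ for some $u\in\Sigma^l$, and $f(x)=\lambda$ otherwise. This function is ISL and has index at most $3s^l$. For distinct $u,u'\in\Sigma^l$, the tails differ only at $u$ and $u'$, so separating them requires the input $uu'$ or $u'u$. That takes $\binom{s^l}{2}$ inputs in all.

**Remark 2.** No bound in terms of $s$ and $n$ alone is possible if domains must also be identified from positive data. For $w\in\Sigma^k$, consider the identity function restricted to strings without the factor $w$. It is computed by the $k$-ISL identity transducer with one edge removed. If a characteristic sample of the total identity avoided $w$, its union with a characteristic sample of this restriction would be a sample of both functions, which is impossible. So a one-state target would need a sample of size at least $s^k$.

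### 5.4 Demonstration

We trace the algorithm by hand on final devoicing, over the alphabet $D\prec N\prec T$ used by Chandlee et al. (2014). The function changes a final $D$ to $T$ and copies everything else.

The ideal run starts with the leaf $\lambda$. The first candidate, $D$, differs from it on the test $D$:
$$\tau_\lambda(D)=T,\qquad\tau_D(D)=T^{-1}DT.$$
The tree now has one test, with its default leading to $\lambda$ and its other branch leading to $D$. The candidates $N$, $T$, $DN$ and $DT$ all follow the default, so they need no further evidence. The candidate $DD$ takes the other branch, which requires the input $DDD$. The extended seed is
$$\{(\lambda,\lambda),\ (D,T),\ (N,N),\ (T,T),\ (DD,DT),\ (DN,DN),\ (DT,DT),\ (DDD,DDT)\}.$$

Assembly gives $z_\lambda=0$ and $z_D=1$. The result is the two-state transducer that withholds each $D$ until it learns whether the word has ended. Every sample of final devoicing that contains these eight pairs yields a correct transducer.

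## 6 Conclusion

Total ISL functions can be identified in linear time, without knowledge of $k$, from $O(\min\{s^k,\ sn\log n\})$ short examples. For each alphabet this is optimal up to a constant factor, both in the number of examples and in their total length. In particular, knowing $k$ in advance does not reduce the worst-case order of the data required. Locality helps in two other ways: it bounds the length of the inputs, and it caps the number of examples at $|\Sigma^{\le k}|$.

These results concern characteristic samples, and a natural corpus need not contain one. Two questions remain. One is whether the bounds extend to partial functions when the domain is given. The other is whether they extend to feature-based rule systems, which can be exponentially smaller than any transducer for the same function.
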